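# Optimal Stopping under Partial Observation: Sharp Rates for Value Iteration with Finitely Many α-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a partially observed stopping problem is a supremum of linear functions of the belief, in general uncountably many. Zhou's near-value iteration (NVI) keeps two functions per step and lies between two classical bounds, but it need not be close to the true value. We determine how many functions must be kept.

Let the rewards lie in $[0,1]$, the horizon be $T$, and the transition density be at most $K\ge2$ relative to a reference probability. Then $\exp(O(TK\log K/\varepsilon^2))$ functions per step give the true value within $\varepsilon$. They are generated by a randomized form of the exact recursion, with exact integration. No continuity, mixing or dimension condition is needed. For $T\ge4$, $K\ge12$ and small $\varepsilon$, the exponent is optimal in the worst case in all three parameters. We also find the optimal exponent in $T$ and $\varepsilon$ when the square root of the density is Hölder in a bounded finite-dimensional hidden state, with a fixed Hölder constant of at least 6. Finally, for densities bounded by $K$ relative to a state-independent reference, we give a stochastic mesh that computes the NVI value with an expected $O(K/\varepsilon^2)$ nodes per step, whatever the horizon.

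## I. Introduction

Optimal stopping under partial observation (OSPO) models the timing of a decision whose reward depends on a hidden process, as in maintenance, investment and option exercise. Dynamic programming applies once the hidden state is replaced by its conditional distribution, the belief. For a continuous hidden state, however, the belief is infinite-dimensional.

Building on Hauskrecht [12], Zhou [23] expressed the value function as a supremum over an uncountable, recursively generated set of α-functions. NVI replaces this set by two functions. Zhou showed that NVI lies between the unobservable-MDP (UMDP) bound and the fast informed bound, and gave a convergence theorem, without a rate, for its computation on a stochastic mesh. These results do not say what it takes to approach the true value.

Later work gave tighter upper bounds [16] and dual bounds [22]. For point-based iterations and policy graphs, error bounds are known in terms of a covering of the beliefs [19, 14, 3]. The closest convergence rate for continuous-state OSPO is due to de Saporta, Dufour and Nivot [11]. They assume a bounded Lipschitz density, a positive lower bound on the observation density, and a Lipschitz reward. Their error has order $N^{-1/d}$ for $N$ hidden grid points in dimension $d$, with constants that can grow geometrically in the horizon. The approximations in [15] use regularity or filter stability, and [18] gives lower bounds on controller memory in terms of decision witnesses. The approximation schemes of [10, 2] use conditional simulation or oracles and do not produce α-functions.

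In this paper, we find the worst-case error of keeping $M$ functions per step, for rewards in $[0,1]$. Under a density bound $K$ alone, it has order
$$\min\Big\{1,\sqrt{TK\log K/\log M}\Big\}$$
for $T\ge4$ and $K\ge12$ (Theorems 1 and 2). The factor $T$ is exactly the price of generating the functions recursively. It disappears if we only ask to represent the value function on beliefs of relative entropy at most $\log K$. Theorem 3 gives the sharp rate in $T$ and $M$ for Hölder kernels.

Theorem 4 treats the computation of NVI itself. The nonasymptotic stochastic-mesh bounds known to us, such as that of [5], grow at least linearly with the number of steps. For a bounded density with a state-independent reference, we construct a mesh whose required expected width does not depend on the horizon.

## II. Optimal Stopping under Partial Observation

Let $Z_k=(X_k,Y_k)$, $k=0,\dots,T$, be a Markov chain on a product $\mathcal X\times\mathcal Y$ of Borel spaces, with transition kernels $P_k$. Only $Y_k$ is observed. The rewards $g_k:\mathcal X\times\mathcal Y\to[0,1]$ are Borel, and we maximize $E[g_\tau(Z_\tau)]$ over stopping times $\tau\le T$ of the observations.

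For a belief $b$ on $\mathcal X$, write
$$\langle b,\alpha\rangle_y=\int\alpha(x,y)\,b(dx),\qquad P_k^{b,y}=\int P_k(x,y;\cdot)\,b(dx).$$
The belief evolves by a Borel map, $B_{k+1}=\phi_k(B_k,Y_k,Y_{k+1})$, obtained by conditioning $P_k^{b,y}$ on the next observation [6]. The value functions satisfy $V_T(b,y)=\langle b,g_T\rangle_y$ and $V_k=\mathcal S_kV_{k+1}$, where
$$\mathcal S_kF(b,y)=\max\big\{\langle b,g_k\rangle_y,\ E[F(B_{k+1},Y_{k+1})\mid b,y]\big\}.\tag{1}$$

Logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy and $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ for squared Hellinger distance. The total variation distance $\sup_A|p(A)-q(A)|$ is at most $H(p,q)$.

We use the following two assumptions separately.

**Assumption 1.** There are $K\ge2$ and stochastic kernels $Q_k$, $\mu_{k+1}$ such that, for all $k<T$, $x$ and $y$,
$$P_k(x,y;dx',dy')\le K\,Q_k(y,dy')\,\mu_{k+1}(y',dx').$$

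This holds whenever the transition density is at most $K$ relative to a fixed probability measure, as assumed in [11]. For a hidden Markov model it is enough to bound the density of the hidden chain, and the observation channel may be arbitrary.

Let $\mu_0$ be any kernel, for example the initial posterior, and put $D_k(b,y)=D(b\,\|\,\mu_k(y,\cdot))$. The chain rule for relative entropy gives, for every $b$ and $y$,
$$E[D_{k+1}(B_{k+1},Y_{k+1})\mid b,y]\le\log K.\tag{2}$$

**Assumption 2.** The space $\mathcal X$ is a Borel subset of $[0,1]^d$, and there are $0<s\le1$ and $L>0$ with the following property. For each $k$ and $y$, the measures $P_k(x,y;\cdot)$ have densities $p_x$ relative to a common probability measure, and
$$\big|\sqrt{p_x(z)}-\sqrt{p_{\bar x}(z)}\big|\le L\|x-\bar x\|_\infty^s\quad\text{for all }x,\bar x,z.$$

## III. Characterization of Value Function by Finitely Many Functions

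The recursion in [23, Theorem 1] builds an α-function by selecting a successor for each next observation. We allow this selection to be randomized and limit the number of functions kept.

An *$M$-function iteration* is a sequence of nonempty sets $\widehat\Gamma_T=\{g_T\},\widehat\Gamma_{T-1},\dots,\widehat\Gamma_0$, each of size at most $M$. Every member of $\widehat\Gamma_k$ is either $g_k$ or has the form
$$\alpha(x,y)=\int\sum_{a\in\widehat\Gamma_{k+1}}w(a\mid y,y')\,a(x',y')\,P_k(x,y;dx',dy'),\tag{3}$$
where $w(\cdot\mid y,y')$ is a probability vector, Borel in $(y,y')$. Put
$$\widehat V_k(b,y)=\max_{\alpha\in\widehat\Gamma_k}\langle b,\alpha\rangle_y.$$

Each $\alpha$ is the payoff of a stopping rule. The rule carries a label in $\widehat\Gamma_k$, updates it by $w$, and stops when the label is $g_k$. Induction gives $\widehat V_k\le\mathcal S_k\widehat V_{k+1}\le V_k$.

Set
$$\varepsilon_M=\sqrt{K\log K/\log M}.$$
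All proofs are in the Appendix.

**Theorem 1.** *Let Assumption 1 hold and let $M\ge2$.*

*(a) There is an $M$-function iteration such that, for all $k<T$ and $y$,*
$$0\le V_k(b,y)-\widehat V_k(b,y)\le60\sqrt T\,\varepsilon_M\quad\text{if }D_k(b,y)\le T\log K,$$
$$0\le V_k(b,y)-\mathcal S_k\widehat V_{k+1}(b,y)\le60\sqrt T\,\varepsilon_M\quad\text{for every }b.$$

*(b) For each $k$ there are Borel functions $f_1,\dots,f_M$ with values in $[0,1]$ such that*
$$0\le V_k(b,y)-\max_j\langle b,f_j\rangle_y\le60\,\varepsilon_M\quad\text{if }D_k(b,y)\le\log K.$$

We may adjoin the at most $T+1$ payoff functions of deterministic stopping dates, which define the UMDP bound $\underline V_k$. Then, for the beliefs in the first line of (a),
$$\underline V_k\le\widehat V_k\le V_k\le\widehat V_k+60\sqrt T\,\varepsilon_M.$$
Unlike the enclosure in [23, Proposition 1], the last two inequalities close on the true value as $M$ grows. Both parts of Theorem 1 are sharp.

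**Theorem 2.** *There is a universal $c>0$ such that the following hold for all $T\ge4$, $K\ge12$ and $M\ge2$.*

*(a) Some model satisfying Assumption 1 has an initial pair $(b_0,y_0)$, with $D_0(b_0,y_0)=0$, at which every $M$-function iteration satisfies*
$$V_0-\widehat V_0\ge V_0-\mathcal S_0\widehat V_1\ge c\min\{1,\sqrt T\,\varepsilon_M\}.$$

*(b) Some model satisfying Assumption 1 has a time $k$ and an observation $y$ such that any $M$ bounded Borel functions satisfy*
$$\sup_{b:\,D_k(b,y)\le\log K}\Big|V_k(b,y)-\max_j\langle b,f_j\rangle_y\Big|\ge c\min\{1,\varepsilon_M\}.$$

*Both models are time-homogeneous hidden Markov models with time-dependent rewards.*

Part (b) allows arbitrary functions. It therefore also covers NVI and the fast informed bound, whose updates are not of the form (3).

**Corollary 1.** *Let $T\ge4$, $K\ge12$ and $0<\varepsilon<c$. In the worst case under Assumption 1, accuracy $\varepsilon$ takes $\exp(\Theta(TK\log K/\varepsilon^2))$ functions per step in the sense of Theorem 1(a). It takes $\exp(\Theta(K\log K/\varepsilon^2))$ functions in the sense of Theorem 1(b).*

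Smoothness improves the rate and removes the restriction on the belief.

**Theorem 3.** *Under Assumption 2, for every $M\ge2$ there is an $M$-function iteration with*
$$\sup_{k,b,y}\big(V_k-\widehat V_k\big)(b,y)\le C_{d,s}\,L\sqrt T\,(\log M)^{-1/2-s/d}.$$
*Conversely, let $L\ge6$, $T\ge4$ and $M\ge2$. Some model satisfying Assumption 2 has an initial pair at which every $M$-function iteration satisfies*
$$V_0-\mathcal S_0\widehat V_1\ge c_{d,s}\min\big\{1,\sqrt T\,(\log M)^{-1/2-s/d}\big\}.$$

For fixed $d$, $s$ and $L\ge6$, and small $\varepsilon$, the required $\log M$ therefore has order $(T/\varepsilon^2)^{d/(d+2s)}$. In this lower bound the hidden transition depends on the current observation, as Section II and [11] permit.

## IV. Near-Value Iteration

The following point-based iteration attains the upper bounds in Theorems 1(a) and 3. Its inputs are $\lambda\in(0,1]$ and grid beliefs $b_{k,j}(y)$, $1\le j\le M-1$, that are Borel in $y$. Put $u(t)=t-\lambda t^2$.

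**Iteration with $M$ Functions**

- Set $\widehat\Gamma_T=\{g_T\}$.
- For $k=T-1,\dots,0$ and each $j$, let $w_j(\cdot\mid y,y')$ be the probability vector of least Euclidean norm that maximizes
$$w\mapsto\Big\langle\phi_k(b_{k,j}(y),y,y'),\ u\Big(\sum_{a\in\widehat\Gamma_{k+1}}w(a)\,a\Big)\Big\rangle_{y'}.\tag{4}$$
- Define $\alpha_{k,j}$ by (3) with $w=w_j$, and set $\widehat\Gamma_k=\{g_k,\alpha_{k,1},\dots,\alpha_{k,M-1}\}$.

Problem (4) is a concave quadratic program with Borel coefficients, so $w_j$ is Borel. Suitable grids are constructed in the Appendix.

When so many functions are unaffordable, one may still want the two-function value of [23]. It is defined by
$$\widetilde\alpha_T=g_T,\qquad\widetilde\alpha_k=\max\{P_kg_{k+1},P_k\widetilde\alpha_{k+1}\},\qquad\widetilde V_0=\max\{\langle b_0,g_0\rangle_{y_0},\langle b_0,\widetilde\alpha_0\rangle_{y_0}\}.$$
Suppose that, for some probability measures $\nu_k$,
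$$P_k(z,dz')=p_k(z'\mid z)\,\nu_k(dz'),\qquad p_k\le K.\tag{5}$$

We modify the stochastic mesh of [8, 23]. Every node receives exact independent successors, as in the random tree of [7]. Different nodes share successors through rejection sampling from a common stream, as in correlated sampling [13]. The use of random grids drawn from a reference measure goes back to [21].

**Algorithm 1. NVI on a Shared Rejection Mesh**

- *Initialization:* choose integers $m\ge n\ge2$. A root at time $-1$ accepts $m$ independent draws from $b_0\otimes\delta_{y_0}$.
- *Mesh Construction:*
  - For $0\le k<T$, take independent streams $(\zeta_k^j,R_k^j)_{j\ge1}$ of independent draws from $\nu_k\otimes\mathrm{Unif}[0,K]$.
  - A node $z$ at time $k$ accepts $\zeta_k^j$ if $R_k^j<p_k(\zeta_k^j\mid z)$.
  - The children of a node are its first $n$ accepted points. The next layer is the union of all children.
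- *Near-Value Iteration:* let $\check P_k^{(r)}f(z)$ be the average of $f$ over the first $r$ points accepted by $z$. Set $\check\alpha_T=g_T$ and, for $k=T-1,\dots,-1$,
$$\check\alpha_k=\max\big\{\check P_k^{(m)}g_{k+1},\ \check P_k^{(n)}\check\alpha_{k+1}\big\}.$$
- *Approximate value function:* return the value $\check V_0$ at the root.

**Theorem 4.** *Under (5), every layer has expected size at most $4Kn$, and the expected number of density evaluations is at most $4K^2mnT$. Moreover,*
$$\big(E|\check V_0-\widetilde V_0|^2\big)^{1/2}\le\sqrt{\frac3{n-1}}+\sqrt{\frac{\log(T+1)}{2m}}.$$
*For the fully observed problem, the recursion $\check v_T=g_T$, $\check v_k=\max\{g_k,\check P_k^{(n)}\check v_{k+1}\}$ has root mean square error at most $(n-1)^{-1/2}$ at every fixed time and state.*

Thus accuracy $\varepsilon$ is reached with expected width $O(K/\varepsilon^2)$ for every horizon. The factor $\log(T+1)$ affects only the one-step reward samples, which need not become nodes.

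## V. Application: American Option Pricing under Stochastic Volatility

Let the log-price satisfy
$$Y_{k+1}=Y_k+\big(r-\sigma(X_{k+1})^2/2\big)\Delta+\sigma(X_{k+1})\sqrt\Delta\,W_{k+1},$$
where $r\ge0$ and the $W_k$ are independent standard normal variables, independent of $X$. Suppose the hidden chain has transition density at most $K_0$ relative to a probability measure. Let $\sigma$ be any Borel function with values in $[\sigma_-,\sigma_+]\subset(0,\infty)$.

The $N(r\Delta-v^2/2,v^2)$ density $f_v$ has Fisher information $1+2/v^2$ in $v$. Hence $\|\partial_vf_v\|_1\le1+\sqrt2/v$, and
$$\int\sup_{\sigma_-\sqrt\Delta\le v\le\sigma_+\sqrt\Delta}f_v\ \le\ \kappa:=1+\sigma_+\sqrt\Delta+\sqrt2\log(\sigma_+/\sigma_-).$$
Normalizing this envelope defines $Q_k$, and Assumption 1 holds with $K=\max\{2,K_0\kappa\}$.

Take $\mu_0$ to be the initial posterior. Theorem 1 then gives the Bermudan put price, and an exercise rule, with error at most $60\sqrt T\varepsilon_M$ times the strike. The number of volatility factors enters only through $K_0$.

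## VI. Conclusion

For bounded rewards, we have determined the worst-case number of α-functions needed to approach the true value, for bounded and for Hölder transition densities. Under (5), NVI can be computed on a mesh whose expected width is independent of the horizon. These rates use stronger assumptions than the qualitative statements of [23]. Theorems 1–3 count functions and take integrals as exact, so they do not bound the running time of arbitrary algorithms. The NVI bound in Theorem 4 measures the distance to $\widetilde V_0$, which in general differs from $V_0$.

## VII. Appendix

### VII-A Proof for Theorem 1

For given grids, define
$$\delta_k(b,y)=\min_jH\big(P_k^{b,y},P_k^{b_{k,j}(y),y}\big),\qquad G_k(b,y)=E\Big[\sum_{l=k}^{T-1}\delta_l^2(B_l,Y_l)\,\Big|\,b,y\Big].$$
The first lemma uses the familiar principle that optimizing a strongly concave utility under a nearby law costs only a second-order term. Compare [4] for logarithmic utility.

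**Lemma 1.** *The iteration (4) satisfies $V_k-\widehat V_k\le\lambda+2G_k/\lambda$.*

*Proof.* Put $F_k(b,y)=\max_{\alpha\in\widehat\Gamma_k}\langle b,u(\alpha)\rangle_y$, so that $F_k\le\widehat V_k$.

Fix $k<T$, $b$ and $y$, and let $j$ attain $\delta=\delta_k(b,y)$. Write $p=P_k^{b,y}$ and $q=P_k^{b_{k,j}(y),y}$. The functions
$$h(x',y')=\sum_aw(a\mid y')\,a(x',y')$$
form a convex set. By (4), the function $h^*$ given by $w_j$ maximizes $\int u(h)\,dq$ on this set.

For another member $h$, put $f=h-h^*$ and $\psi=u(h)-u(h^*)$. First-order optimality gives $\int u'(h^*)f\,dq\le0$, so $\int\psi\,dq\le-\lambda\|f\|_{L^2(q)}^2$. Also $|\psi|\le|f|\le1$. In terms of densities,
$$p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q).$$
The Cauchy–Schwarz inequality therefore yields
$$\int\psi\,dp\le\delta^2+2\delta\|f\|_{L^2(q)}-\lambda\|f\|_{L^2(q)}^2\le2\delta^2/\lambda.$$

Choose $h$ to select, at each $y'$, a maximizer in $F_{k+1}(\phi_k(b,y,y'),y')$. By Jensen's inequality,
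$$F_k(b,y)\ge\langle b,u(\alpha_{k,j})\rangle_y\ge\int u(h^*)\,dp\ge E[F_{k+1}(B_{k+1},Y_{k+1})\mid b,y]-2\delta^2/\lambda.$$
We also have $F_k\ge\langle b,g_k\rangle_y-\lambda$ for every $k\le T$. Backward induction in (1) gives $F_k\ge V_k-\lambda-2G_k/\lambda$. ∎

The second lemma combines Maurey's sampling argument [20] with a change of measure.

**Lemma 2.** *Under Assumption 1, there are grids of $M-1$ beliefs with*
$$\delta_k^2(b,y)\le128K\,(1+D_k(b,y))/\log M.$$

*Proof.* Since $H^2\le2$, we may assume $\log M\ge4$. Put $\ell=\lfloor(\log M)/4\rfloor\ge(\log M)/8$. Fix $k$ and $y$, and write $\mu=\mu_k(y,\cdot)$. Let $p_x\le K$ be the transition density relative to $\nu=Q_k(y,dy')\mu_{k+1}(y',dx')$, and put $p_b=\int p_x\,b(dx)$.

If $\hat b$ is the empirical measure of $n$ independent draws from $b$, then
$$EH^2(p_{\hat b},p_b)\le E\int_{p_b>0}\frac{(p_{\hat b}-p_b)^2}{p_b}\,d\nu\le\frac1n\int_{p_b>0}\frac{\int p_x^2\,b(dx)}{p_b}\,d\nu\le\frac Kn.$$
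Thus the set $S_b\subset\mathcal X^n$ on which $H^2(p_{\hat b},p_b)\le2K/n$ has $b^{\otimes n}(S_b)\ge1/2$. If $nD(b\|\mu)<\ell$, data processing gives
$$\ell>\tfrac12\log\frac1{\mu^{\otimes n}(S_b)}-\log2,$$
so $\mu^{\otimes n}(S_b)\ge e^{-2\ell}/4$.

When $H^2(p_b,p_{b'})>8K/n$, the sets $S_b$ and $S_{b'}$ are disjoint. A family in $\{b:nD(b\|\mu)<\ell\}$ with this pairwise separation therefore has at most $4e^{2\ell}$ members.

We select such a family measurably. Fix a countable algebra generating the Borel sets of $\mathcal X$, and enumerate the positive rational-valued simple functions $f$ over it. Scan the candidates $f\mu/\int f\,d\mu$ in this order. Keep a candidate if it satisfies $nD<\ell$ and is separated as above from all those already kept. Every test is Borel in $y$.

Each $b$ with $nD(b\|\mu)<\ell$ is a total variation limit of candidates satisfying the same inequality. To see this, condition $db/d\mu$ on increasing finite partitions, which does not increase relative entropy, and perturb the values to positive rationals. Hence $p_b$ is within squared distance $8K/n$ of $p_{b'}$ for some kept $b'$.

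Take the union over $n=1,\dots,\ell$. It has at most $4\ell e^{2\ell}\le M-1$ members, and we pad it with copies of $\mu$. Write $D=D(b\|\mu)$. If $1+D\le\ell$, the choice $n=\lfloor\ell/(1+D)\rfloor$ gives $\delta_k^2\le16K(1+D)/\ell$. Otherwise this inequality follows from $H^2\le2$. ∎

*Part (a).* Use (2), Lemma 2 and $1+\log K\le2.5\log K$. They give $G_k(b,y)\le448\,T\varepsilon_M^2$ when $D_k(b,y)\le T\log K$. They give the same bound on $E[G_{k+1}\mid b,y]$ for every $b$.

Take $\lambda=30\sqrt T\varepsilon_M$. If this exceeds 1, any iteration satisfies the claim. Otherwise Lemma 1 proves the first bound. It also proves the second, because
$$V_k-\mathcal S_k\widehat V_{k+1}\le E[V_{k+1}-\widehat V_{k+1}\mid b,y].$$

*Part (b).* The case $k=T$ is immediate. For $k<T$, take $f_M=g_k$. For $j<M$, let $f_j(x,y)$ be the payoff from $(x,y)$ of the rule that continues at time $k$ and then acts optimally for the filter started at $b_{k,j}(y)$.

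For fixed $y$, any rule that continues at time $k$ has payoff $\int h\,dP_k^{b,y}$, where $0\le h\le1$ does not depend on $b$. Replacing $b$ by its nearest grid belief changes every such payoff by at most $\delta_k$. The loss is therefore at most $2\delta_k\le2\sqrt{320}\,\varepsilon_M<60\,\varepsilon_M$. ∎

### VII-B Proof for Theorem 2

The construction is a repeated form of the index problem of one-way communication [17]. Its analysis uses a chi-square contraction in the spirit of [1].

Write $[q]=\{1,\dots,q\}$. Take integers $n\ge q\ge2$ and $J\ge1$ with $3J+1\le T$, and take $\eta\in(0,1]$. Suppose that
$$\rho:=\eta\sqrt{Jq/n}\le1,\qquad n\log q\ge2500\log M.\tag{6}$$

A fair bit $\theta$ is hidden, and the initial observation is fixed. Block $j$ has three steps.

- At time $3j-2$, a fresh uniform word $U_j\in[q]^n$ is shown.
- At time $3j-1$, a uniform index $I_j\in[n]$ is drawn secretly, and the observation is blank.
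- At time $3j$, a fresh uniform word $U_j'$ is drawn. If $\theta=1$, then with probability $\eta$ its letter in position $I_j$ is overwritten by $U_j(I_j)$. The resulting word $U_j'$ is shown.

The rewards are $g_{3J}=\mathbf 1\{\theta=0\}$ and $g_{3J+1}=\mathbf 1\{\theta=1\}$, and zero at other times. Thus $V_0$ is the best probability of guessing $\theta$ after $J$ blocks.

**Lemma 3.** *Under (6), $V_0\ge\frac12+\frac\rho{50}$, while every $M$-function iteration has $\mathcal S_0\widehat V_1\le\frac12+\frac\rho{100}$.*

*Proof.* Let $S$ count the pairs $(i,j)$, $j\le J$, with $U_j(i)=U_j'(i)$. Let $\mathbb P_t$ be its law when $\theta=1$ and the overwriting probability is $t$. Then $\mathbb P_0$ is also its law when $\theta=0$.

Under $\mathbb P_t$, $S$ is a sum of $Jn$ independent Bernoulli variables. Of these, $J$ have mean $1/q+t(1-1/q)$ and the others have mean $1/q$. Let $S^-$ omit one of the former. For every integer $a$,
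$$\frac d{dt}\mathbb P_t(S>a)=J(1-1/q)\,\mathbb P_t(S^-=a).\tag{7}$$

Put $\varsigma^2=2Jn/q\ge2$. For $0\le t\le\eta$, the variance of $S^-$ is at most $\varsigma^2$, and its mean varies by at most $J\eta\le\varsigma$. By Chebyshev's inequality, one set of at most $6\varsigma$ integers contains $S^-$ with probability at least $3/4$ for all these $t$. Sum (7) over this set and integrate in $t$. For some $a$,
$$\mathbb P_\eta(S>a)-\mathbb P_0(S>a)\ge\frac{J\eta}{16\varsigma}\ge\frac\rho{25}.$$
Guessing $\theta=1$ when $S>a$ proves the first claim.

The quantity $\mathcal S_0\widehat V_1$ is the payoff of a rule that chooses a label from $Y_1$ and then follows (3). If the rule stops before time $3J$, let it continue with a fixed label, which cannot lower its payoff. Let $m_j$ be its label at time $3j-1$. Its final guess is a randomized function of the transcript
$$\Xi=(m_1,U_1',\dots,m_J,U_J').$$

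Condition on the transcript before block $j$. The word $U_j$ is uniform, and the law of $(U_j,m_j)$ does not depend on $\theta$. Let $\pi_i$ be the law of $U_j(i)$ given also $m_j$. The letters are independent and $m_j$ has at most $M$ values, so
$$\sum_iE\,D(\pi_i\|\mathrm{Unif})\le I(U_j;m_j)\le\log M.\tag{8}$$

Given also $m_j$, the word $U_j'$ is uniform if $\theta=0$. If $\theta=1$, its density at $v\in[q]^n$ relative to the uniform law is
$$1+\frac\eta n\sum_i\big(q\pi_i(v_i)-1\big).$$
Under the uniform law the summands are independent and centered. The chi-square divergence, which bounds the relative entropy, therefore equals $\eta^2n^{-2}\sum_i\chi^2(\pi_i\|\mathrm{Unif})$.

For $0\le t\le q$, with $t=1$ understood by continuity,
$$\frac{t\log t-t+1}{(t-1)^2}=\int_0^1\frac{(1-r)\,dr}{1+r(t-1)}\ge\int_0^1\frac{(1-r)\,dr}{1+r(q-1)}\ge\frac{\log q}{2(q-1)}.$$
The last step is Chebyshev's integral inequality for two decreasing functions. Hence $\chi^2(\pi_i\|\mathrm{Unif})\le(2q/\log q)\,D(\pi_i\|\mathrm{Unif})$.

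By (8) and the chain rule, the relative entropy of the law of $\Xi$ under $\theta=1$ with respect to its law under $\theta=0$ is at most
$$\frac{2J\eta^2q\log M}{n^2\log q}\le\frac{2\rho^2}{2500}.$$
Pinsker's inequality bounds their total variation distance by $\rho/50$. Every guess based on $\Xi$ thus succeeds with probability at most $\frac12+\frac\rho{100}$. ∎

*Part (a).* Take
$$q=\lfloor K/6\rfloor,\quad J=\lfloor(T-1)/3\rfloor,\quad\eta=1,\quad n=\big\lceil\max\{Jq,\ 2500\log M/\log q\}\big\rceil.$$
Then (6) holds, and $\rho$ is at least a universal multiple of $\min\{1,\sqrt T\varepsilon_M\}$.

Let the hidden state consist of $\theta$, the time modulo 3, and either the displayed word or the pair $(I_j,U_j(I_j))$. This is a time-homogeneous Markov chain, and the observation is a function of its state.

Let the reference measure give mass $1/6$ to each pair of bit and phase, spread uniformly over the remaining component. All transition densities are at most $6q\le K$, so Assumption 1 holds. Take $\mu_0=b_0$ and apply Lemma 3.

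*Part (b).* Use the same choices with $J=1$, and consider time 2 with the blank observation. The belief $b_U$ after seeing $U=U_1$ has $D_2=\log q$. By convexity, every mixture of these beliefs has $D_2\le\log K$.

Let $e$ be the supremum in (b). Choose $m=m(U)$ to maximize $\langle b_U,f_m\rangle$, and put $\bar b_m=E[b_U\mid m]$. Then
$$V_0=EV_2(b_U)\le E\langle b_U,f_m\rangle+e=E\langle\bar b_m,f_m\rangle+e\le EV_2(\bar b_m)+2e.$$
Here $EV_2(\bar b_m)$ is the best probability of guessing $\theta$ from $(m,U_1')$. The transcript bound in Lemma 3 applies to any $m(U)$ with at most $M$ values. Thus $e\ge\rho/200$. ∎

These models are finite. Adding independent uniform noise to the coded states and observations gives Lebesgue densities, as in [23], with the same $K$. The proof is unchanged after conditioning on the observation noise.

### VII-C Proof for Theorem 3

*Upper bound.* We adapt to Hellinger distance the multiscale sampling used for convex hulls in Hilbert space [9]. Constants depend only on $d$ and $s$.

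Fix $k$ and $y$. Let $p_x^l(z)$ be the infimum of $p_{\bar x}(z)$ over those $\bar x\in\mathcal X$ in the same level-$l$ dyadic cube as $x$. By continuity in $\bar x$, this infimum is measurable. The function $p^0$ does not depend on $x$. With $\omega_l=L2^{-ls}$, Assumption 2 gives
$$0\le p_x^{l+1}-p_x^l\le p_x-p_x^l\le2\omega_l\sqrt{p_x}.\tag{9}$$

For an integer $r\ge0$, put
$$n=2^{rd},\qquad R=r+\lceil rd/(2s)\rceil,\qquad n_l=\big\lceil n\,2^{-2s(l-r)+s|l-r|}\big\rceil\quad(0\le l<R).$$
The quantity rounded in $n_l$ is at least 1. Moreover,
$$\omega_R^2\le\omega_r^2/n,\qquad\omega_l^2/n_l\le2^{-s|l-r|}\omega_r^2/n.$$

Given $b$, put $p_b=\int p_x\,b(dx)$. Draw independent points $\xi_{l,i}$ from $b$, and form the nonnegative function
$$\hat p=p^0+\sum_{l<R}\frac1{n_l}\sum_{i=1}^{n_l}\big(p^{l+1}_{\xi_{l,i}}-p^l_{\xi_{l,i}}\big).$$
By (9), its squared bias as an estimate of $p_b$ is pointwise at most $4\omega_R^2p_b$. Its variance is at most $4p_b\sum_l\omega_l^2/n_l$. Therefore
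$$EH^2(\hat p,p_b)\le CL^2n^{-1-2s/d}=:\gamma^2.$$

The level-$l$ increment has at most $N_l=2^{(l+1)d}$ possible forms. So $\hat p$ belongs to a set, independent of $b$, of size at most $\prod_l\binom{N_l+n_l}{n_l}$. We use
$$\log\binom{a+a'}a\le a\log\big(e(1+a'/a)\big),$$
with $a=N_l$ for $l\le r$ and $a=n_l$ for $l>r$. The logarithm of the size is then at most
$$Cn\sum_{j\ge0}(1+j)\big(2^{-dj}+2^{-sj}\big)\le C'n.$$
Hence $e^{C'n}$ Hellinger balls of radius $\gamma$ cover all the $p_b$.

Enumerate the finitely supported beliefs with rational weights on a countable dense subset of $\mathcal X$. By Assumption 2, their predictive laws are Hellinger dense among the $p_b$. Keep each belief whose predictive law is more than $2\gamma$ from those already kept. This gives a grid, Borel in $y$, with at most $e^{C'n}$ members and $\delta_k\le2\gamma$.

Take the largest $r$ with $e^{C'n}\le M-1$. If none exists, then $M$ is bounded by a constant, and a single grid point gives $\delta_k\le L$. In both cases,
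$$\delta_k\le\delta:=CL(\log M)^{-1/2-s/d}.$$
Lemma 1 with $\lambda=\sqrt{2T}\,\delta$ gives error at most $2\sqrt{2T}\,\delta$. If $\lambda>1$, this bound is trivial.

*Lower bound.* Use Lemma 3 with
$$q=2,\quad J=\lfloor(T-1)/3\rfloor,\quad n=\lceil2500\log M/\log2\rceil,\quad\eta=\min\big\{\tfrac12n^{-s/d},\sqrt{n/(2J)}\big\}.$$
Then (6) holds and $\rho=\min\{1,\sqrt{J/2}\;n^{-1/2-s/d}\}$. It remains to realize the experiment under Assumption 2.

Let the observation carry the phase and the displayed word. Let the hidden state be $(\theta,i,a)\in\{0,1\}\times[n]\times[2]$. The pair $(i,a)$ equals $(I_j,U_j(I_j))$ at blank times and $(1,1)$ otherwise. Place the states with $\theta=0$ in $[0,1/3]^d$ and those with $\theta=1$ in $[2/3,1]^d$, at mutual distances at least $n^{-1/d}/6$.

Given $y$, let the reference measure draw the next bit $\theta'$ uniformly and all other components as when $\theta=0$. The transition density is then $2\cdot\mathbf 1\{\theta'=\theta\}$ times a factor in $[1-\eta,1+\eta]$.

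For two states with different bits, the square roots of the densities differ by at most $2\le6\cdot3^{-s}$. For two states with the same bit, they differ by at most $2\eta\le6(n^{-1/d}/6)^s$. Thus Assumption 2 holds with $L=6$, and Lemma 3 gives a gap of at least $\rho/100$. ∎

### VII-D Proof for Theorem 4

*Size.* Let $N_k$ be the size of layer $k$, and put $\ell=\lceil2Kn\rceil$. The layer is independent of stream $k$. Each node accepts a number $A\sim\mathrm{Bin}(\ell,1/K)$ of the first $\ell$ points, and so has $(n-A)_+$ children beyond them. Since $t_+\le e^{t-1}$,
$$E(n-A)_+\le\exp\big(n-1-2n(1-1/e)\big)\le1/e.$$
Thus $EN_{k+1}\le2Kn+1+EN_k/e$. From $N_0=n$ and $Kn\ge2$, induction gives $EN_k\le4Kn$. Each node examines $Km$ points on average, which proves the cost bound.

*Error.* The streams define $\check\alpha_k(z)$ for every $z$, and this random function depends only on streams $k,\dots,T-1$. For fixed $z$, the accepted points are independent with law $P_k(z,\cdot)$, and they are independent of the function $\check\alpha_{k+1}$. At the root, put $P_{-1}=b_0\otimes\delta_{y_0}$ and $\widetilde\alpha_{-1}=\widetilde V_0$.

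Let $f$ and $v$ be fixed bounded functions, and take variances under $P_k(z,\cdot)$. The inequality $(a+a')^2\le na^2+\frac n{n-1}a'^2$ gives
$$E\big[\check P_k^{(n)}(f+v)-P_kv\big]^2=(P_kf)^2+\frac{\mathrm{Var}(f+v)}n\le P_k(f^2)+\frac{\mathrm{Var}(v)}{n-1}.\tag{10}$$

Next, suppose that $0\le v_k\le1$ and $v_k\ge P_kv_{k+1}$ for all $k$. Then
$$\mathrm{Var}(v_{k+1})\le P_k\big[(1-v_{k+1})^2\big]-(1-v_k)^2.\tag{11}$$
Along the chain, the expectations of the right side telescope to at most 1. Both $\widetilde\alpha_k$ and the fully observed value functions satisfy these conditions.

For the fully observed value functions $v_k$, we have
$$|\check v_k-v_k|\le\big|\check P_k^{(n)}\check v_{k+1}-P_kv_{k+1}\big|.$$
Condition on the later streams, and apply (10) with $f=\check v_{k+1}-v_{k+1}$ and $v=v_{k+1}$. Iterating and using (11) gives mean square error at most $1/(n-1)$.

For NVI, put $\beta=\sqrt{\log(T+1)/(2m)}$ and fix a sign $\sigma\in\{-1,1\}$. Define
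$$e_k=\big(\sigma(\check\alpha_k-\widetilde\alpha_k)-\beta\big)_+,\qquad\xi_k=\sigma\big(\check P_k^{(m)}-P_k\big)g_{k+1}.$$
A difference of two maxima is at most the larger of the termwise differences, and $\check P_k^{(n)}1=1$. Hence
$$e_k^2\le(\xi_k-\beta)_+^2+\big[\check P_k^{(n)}(e_{k+1}+\sigma\widetilde\alpha_{k+1})-\sigma P_k\widetilde\alpha_{k+1}\big]^2.\tag{12}$$
By Hoeffding's inequality,
$$E(\xi_k-\beta)_+^2\le\int_0^\infty2t\,e^{-2m(\beta+t)^2}dt\le\frac1{2m(T+1)}.$$

Apply (10) conditionally to the second term of (12), and iterate over the $T+1$ steps. Since $e_T=0$, inequality (11) gives
$$Ee_{-1}^2\le\frac1{2m}+\frac1{n-1}.$$
Adding the bounds for the two signs and using $m\ge n$, we obtain
$$E\big(|\check V_0-\widetilde V_0|-\beta\big)_+^2\le\frac3{n-1}.$$
The triangle inequality in $L^2$ completes the proof. ∎
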